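\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\pspace}{\mathrm{PSPACE}}
\newcommand{\nuc}{{\parallel\!\leadsto}}
\newcommand{\Sig}[1]{\Sigma^p_{#1}}
\newcommand{\Pii}[1]{\Pi^p_{#1}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\poly}{\mathrm{poly}}

\title{On the size of BDDs in symbolic model checking:\\ a direct proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A symbolic model checker computes the initial states of a system that satisfy a
temporal formula, and stores them in a data structure such as a BDD. Ferrara,
Liberatore and Schaerf showed that BDDs of polynomial size do not always
suffice, whatever their kind and variable order, unless
$\pspace\subseteq\Sig2\cap\Pii2$. They also showed that model checking stays
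PSPACE-hard when the model or the formula is preprocessed into a structure of
polynomial size.

We prove both lower bounds from the definitions, using one family of
deterministic transition systems. The bound on BDDs takes a few lines, because
a small BDD is itself a certificate that a Turing machine rejects its input.
The argument covers every data structure with polynomial-time evaluation. For
evaluation in $\Sig{i}\cap\Pii{i}$, $i\geq1$, it works if
$\Sig{i+1}\neq\Pii{i+1}$. For evaluation only in $\Sig{i}$ we assume
$\Sig{i+2}\neq\Pii{i+2}$, one level more than those authors state.
\end{abstract}

\section{Introduction}

Model checking decides whether a finite-state system, the model, has a property
written in temporal logic. The model is given by formulae describing its
components, so it may have exponentially many states. Two techniques are used
to cope with this. One is to preprocess the part of the input that is known in
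advance. The other is to work on whole sets of states, stored as binary
decision diagrams (BDDs) or similar structures.

Ferrara, Liberatore and Schaerf \cite{FLS07,FLS10} determined the limits of both
techniques. First, model checking is complete for the compilability class
$\nuc\pspace$, whether the preprocessed part is the model or the formula.
Second, if $\pspace\not\subseteq\Sig2\cap\Pii2$, the initial states that satisfy
a formula do not always have a BDD of polynomial size.

Their proofs go through planning. The first result combines the
PSPACE-hardness of STRIPS \cite{Byl94}, the method of representative equivalence
\cite{Lib01}, and one reduction for each of four cases. The second combines a
theorem on preprocessing in planning, a fifth reduction, and a theorem of
\cite{CDLS02} that turns a collapse of compilability classes into a collapse of
the polynomial hierarchy.

In this paper we show that these intermediate results can all be dropped. Let
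the model be a polynomial-space Turing machine whose input is part of the
state, and let the formula say that it eventually accepts. The set of states
that satisfy the formula contains the accepting states and is closed under
predecessors. Any set with these two properties proves that the inputs outside
it are rejected, and both properties can be tested one state at a time. So, if
the set has a small BDD, rejection can be written as ``there is a BDD such that,
for all states, \dots''. This is a $\Sig2$ condition.

The same model gives all the results on preprocessing, by placing the input of
the machine in the formula, in the initial condition, or in the queried state.
We thus obtain Theorems 1--6 of \cite{FLS10} in full, with lower bounds that hold
already for deterministic models and with $F$ as the only temporal operator.
Their Theorem~7 extends the bound on BDDs to data structures with evaluation in
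$\Sig{i}$. We prove it as stated when evaluation is also in $\Pii{i}$ and
$i\geq1$, which includes every structure they name. Otherwise we lose one level
of the hierarchy, for a reason discussed at the end of Section~\ref{bdd}. The
encoding of the machine and the idea of guessing and locally checking a
certificate are classical; Section~\ref{related} gives their sources.

\section{Preliminaries}

\subsection{Model Checking}

We use the setting of \cite{FLS10}.

\begin{definition}
A transition system is a triple $M=(V,I,\varrho)$ consisting of a finite set $V$
of Boolean variables, a propositional formula $I$ on $V$, and a propositional
formula $\varrho$ on $V$ and a primed copy $V'$ of it.
\end{definition}

A \emph{state} is a truth assignment to $V$, and it is \emph{initial} if it
satisfies $I$. All states of $M$ are written as strings of equal length. A state
$t$ is a \emph{successor} of $s$ if $\varrho$ holds when $V$ is read from $s$ and
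$V'$ from $t$. A \emph{run} is an infinite sequence of states, each followed by
one of its successors. We call $M$ \emph{deterministic} if every state has
exactly one successor.

Properties are formulae of linear temporal logic (LTL). A run satisfies a
propositional formula if its first state does, and it satisfies $F\varphi$ if
one of its suffixes, possibly the whole run, satisfies $\varphi$. The fragment
whose only temporal operator is $F$ is denoted by $L(F)$.

An initial state is \emph{legal} for $M$ and $\varphi$ if some run from it
satisfies $\varphi$. The existential model checking problem asks whether some
initial state is legal. In the universal version, ``some run'' and ``some
initial state'' become ``every run'' and ``every initial state''.

\subsection{Composition of Transition Systems}
\label{composition}

A model is presented as a composition of transition systems, called processes,
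whose variables are either local or shared. Its initial condition is the
conjunction of theirs. In the \emph{synchronous} composition all processes move
together, so the transition formula is also the conjunction of theirs. In the
\emph{interleaved} composition one process moves while the local variables of
the others keep their values, so the transition formula is a disjunction over
the processes.

Composing $k$ copies of $M$, with all variables shared, gives back $M$ in both
cases. A lower bound for a single transition system therefore holds for both
compositions and for every fixed $k\geq1$.

\subsection{Complexity and Compilability}
\label{complexity}

A language is in $\Sig{i+1}$ if it is defined by a condition in $\Pii{i}$
preceded by an existential quantifier over strings of polynomial length. The
class $\Pii{i}$ consists of the complements of the languages in $\Sig{i}$, and
$\Sig0=\Pii0=\mathrm{P}$. All these classes are contained in PSPACE, which is
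closed under complement.

The next definition \cite[Definitions 5--7]{CDLS00} is used only in
Section~\ref{preprocessing}. Instances are pairs $\langle x,y\rangle$, where the
fixed part $x$ may be preprocessed and the varying part $y$ may not. A function
$f(x,\ell)$ is \emph{poly-size} if the length of its value is bounded by a
polynomial in $|x|+\ell$.

\begin{definition}
A language of pairs $A$ is in $\nuc\pspace$ if, for some poly-size $f$ and some
$A'\in\pspace$,
\[
\langle x,y\rangle\in A \iff \langle f(x,|y|),y\rangle\in A'.
\]
A language of pairs $B$ is $\nuc\pspace$-hard if for every such $A$ there are
poly-size $f_1,f_2$ and a polynomial-time $h$ with
\[
\langle x,y\rangle\in A \iff
\langle f_1(x,|y|),\,h(f_2(x,|y|),y)\rangle\in B.
\]
It is $\nuc\pspace$-complete if it also belongs to $\nuc\pspace$.
\end{definition}

We finally fix the usual conventions on Turing machines. Every $L\in\pspace$ is
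decided by a deterministic one-tape machine that, on inputs of length $n$, keeps
its head within the cells $0,\dots,m-1$, where $m\geq n+3$ is a polynomial in
$n$. The machine accepts by halting in state $q_{\rm yes}$ on a blank in cell
$0$. A halting configuration is repeated forever.

A configuration is a word $c_0\cdots c_{m-1}$ over a fixed alphabet $\Delta$. The
letter $c_j$ is the symbol in cell $j$, paired with the control state if the head
is there. A step rewrites the scanned cell and moves the head by at most one
position. Hence there is a fixed function $\delta:\Delta^3\to\Delta$ such that
the $j$th letter of the next configuration is $\delta(c_{j-1},c_j,c_{j+1})$.
Indices may be read modulo $m$, since the head never moves past either end.

\section{Results}

All our lower bounds use the following model. Fix $L\in\pspace$ and a machine for
it as above. For each $n$, let $V_n$ contain a variable $x_{j,d}$ for every
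$0\leq j<m$ and $d\in\Delta$, meaning that the $j$th letter is $d$. Let
$M_n=(V_n,\mathit{true},\varrho_n)$, where
\[
\varrho_n=\bigwedge_{j,d}\Bigl(x'_{j,d}\leftrightarrow
\bigvee_{\delta(a,b,c)=d}
(x_{j-1,a}\wedge x_{j,b}\wedge x_{j+1,c})\Bigr).
\]
The system $M_n$ can be written in time polynomial in $n$. It is deterministic,
and the successor $\nxt(s)$ of any state $s$ is computable in polynomial time.

A configuration $c_0\cdots c_{m-1}$ is \emph{encoded} by the state in which
exactly the variables $x_{j,c_j}$ are true. We write $s_w$ for the state that
encodes the starting configuration on input $w$, and $g$ for the variable
$x_{0,(q_{\rm yes},{\rm blank})}$.

\begin{lemma}\label{simulation}
A word $w$ of length $n$ is in $L$ if and only if the run of $M_n$ from $s_w$
satisfies $Fg$.
\end{lemma}

\begin{proof}
Let $s$ encode $c_0\cdots c_{m-1}$. The conjunction
$x_{j-1,a}\wedge x_{j,b}\wedge x_{j+1,c}$ holds in $s$ exactly when
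$(a,b,c)=(c_{j-1},c_j,c_{j+1})$, so $\nxt(s)$ encodes the next configuration. The
run from $s_w$ thus encodes the computation on $w$, and $g$ holds exactly at its
accepting configurations.
\end{proof}

The two subsections below both start from this lemma. The lower bounds of the
second do not depend on the first.

\subsection{Preprocessing Model Checking}
\label{preprocessing}

We consider three problems, each written with its fixed part first:
\begin{enumerate}
\item $MC=\langle M,\varphi\rangle$, model checking with the model preprocessed;
\item $MC'=\langle\varphi,M\rangle$, model checking with the formula
preprocessed;
\item $MC_{s_0}=\langle[M,\varphi],s_0\rangle$, deciding whether $s_0$ is a legal
initial state, with both the model and the formula preprocessed.
\end{enumerate}
The following statement contains Theorems 1--5 of \cite{FLS10}.

\begin{theorem}\label{compile}
For LTL formulae, $MC$, $MC'$ and $MC_{s_0}$ are $\nuc\pspace$-complete. This
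holds for synchronous and interleaved composition, and for the existential and
universal versions. The problems remain hard for deterministic models and
$\varphi\in L(F)$.
\end{theorem}

\begin{proof}
\emph{Hardness.} Let $A\in\nuc\pspace$ be given by $f$ and $A'$. Apply the
construction to $L=\{z\#y\mid\langle z,y\rangle\in A'\}$, where $\#$ is a new
symbol. Given $\langle x,y\rangle$, put $w=f(x,|y|)\#y$ and $n=|w|$, and let
$\chi_w$ be the conjunction of the literals true in $s_w$. Consider these
instances:
\[
\begin{array}{l|l|l}
 & \mbox{fixed part} & \mbox{varying part}\\ \hline
MC       & M_n      & \chi_w\wedge Fg\\
MC'      & Fg       & (V_n,\chi_w,\varrho_n)\\
MC_{s_0} & [M_n,Fg] & s_w
\end{array}
\]
For the universal version, replace $\chi_w\wedge Fg$ by $\chi_w\rightarrow Fg$.
Each instance is positive exactly when the run of $M_n$ from $s_w$ satisfies
$Fg$. By Lemma~\ref{simulation}, this means $\langle x,y\rangle\in A$. The number
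$n$ is determined by $x$ and $|y|$ and is polynomially bounded, so each fixed
part is a poly-size function $f_1(x,|y|)$. Each varying part is computable in
polynomial time from $f(x,|y|)$ and $y$, so we can take $f_2=f$.

\emph{Membership.} It is well known that the problems are in PSPACE even without
preprocessing; we recall why. The sequences satisfying $\varphi$ are accepted by
a B\"uchi automaton whose states have polynomial length, and whose initial
states, accepting states and transitions are recognizable in polynomial space
\cite{VW94}. In its product with $M$, guess step by step a path from an initial
pair to an accepting pair, and then a nonempty cycle through that pair. For
$MC_{s_0}$, check that $s_0$ is initial and start from it. This takes polynomial
space, and $\mathrm{NPSPACE}=\pspace$ \cite{Sav70}. For the universal version,
run the search on $\neg\varphi$ and negate its outcome.
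\end{proof}

\subsection{The Size of BDDs}
\label{bdd}

A \emph{method} for representing sets of states is specified by its
\emph{evaluation problem}, a language of pairs $\langle D,s\rangle$. We write
$s\in D$ when the pair is in this language. The string $D$ \emph{represents} the
set of states $s$ of the model with $s\in D$.

BDDs of every kind and variable order have polynomial-time evaluation. So do
Boolean circuits, and hence BEDs and RBCs. The same is true of MTBDDs, ADDs,
BMDs and *BMDs, which compute integer functions and represent the states where
the value is not zero. A malformed string may represent any set at all: the
proof never has to check that a diagram is ordered, free or reduced.

The next result gives Theorem~6 of \cite{FLS10}.

\begin{theorem}\label{main}
Assume $\pspace\not\subseteq\Sig2\cap\Pii2$. There are deterministic transition
systems $M_n$, of size polynomial in $n$, such that no method with
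polynomial-time evaluation represents the legal initial states of $M_n$ and $Fg$
in size polynomial in $n$. In particular, no kind of BDD does, under any choice
of variable orders.
\end{theorem}

\begin{proof}
Since PSPACE is closed under complement, the assumption gives a language
$L\in\pspace\setminus\Pii2$. Let $M_n$ be its systems. Suppose that, for a
polynomial $q$ and all $n$, some $D_n$ of length at most $q(n)$ represents the
legal initial states, that is, the states whose run reaches $g$. We claim that a
word $w$ of length $n$ is outside $L$ if and only if
\begin{equation}\label{certificate}
\exists D\ \forall s\quad
s_w\notin D\ \wedge\
\Bigl(\bigl(s\models g\ \vee\ \nxt(s)\in D\bigr)\rightarrow s\in D\Bigr),
\end{equation}
where $D$ ranges over strings of length at most $q(n)$ and $s$ over states of
$M_n$.

$\Rightarrow$. Take $D=D_n$. By Lemma~\ref{simulation}, $s_w\notin D_n$. If $s$
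satisfies $g$, or the run from $\nxt(s)$ reaches $g$, then the run from $s$
reaches $g$.

$\Leftarrow$. Let $D$ satisfy (\ref{certificate}). The run from $s_w$ starts
outside $D$. By the implication, a state outside $D$ falsifies $g$ and has its
successor outside $D$. So the run never reaches $g$, and $w\notin L$ by
Lemma~\ref{simulation}.

The condition after the two quantifiers can be checked in polynomial time. The
complement of $L$ is therefore in $\Sig2$, contrary to the choice of $L$.
\end{proof}

As $M_n$ is deterministic, the formulae $EFg$ and $AFg$ select the same states as
$Fg$. The theorem thus holds for CTL and CTL$^*$, and for the universal version
of LTL. It also extends to data structures that are harder to evaluate.

\begin{theorem}\label{general}
The conclusion of Theorem~\ref{main} holds for all methods with evaluation
\begin{enumerate}
\item in $\Sig{i}\cap\Pii{i}$, where $i\geq1$, if
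$\pspace\not\subseteq\Sig{i+1}\cap\Pii{i+1}$, and in particular if
$\Sig{i+1}\neq\Pii{i+1}$;
\item in $\Sig{i}$, where $i\geq0$, if
$\pspace\not\subseteq\Sig{i+2}\cap\Pii{i+2}$, and in particular if
$\Sig{i+2}\neq\Pii{i+2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first item, choose $L\in\pspace\setminus\Pii{i+1}$ in the previous proof.
Both $s\in D$ and $s\notin D$ are $\Pii{i}$ conditions, and $\Pii{i}$ is closed
under conjunction, disjunction and polynomially bounded universal
quantification. Hence (\ref{certificate}) is a $\Sig{i+1}$ condition, a
contradiction. The second item follows from the first, because
$\Sig{i}\subseteq\Sig{i+1}\cap\Pii{i+1}$.
\end{proof}

This completes the lower bounds. We close with a remark on their assumptions.
Theorem~7 of \cite{FLS10} states the second item under the assumption
$\Sig{i+1}\neq\Pii{i+1}$, and refers for the proof to the case of BDDs. We do not
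prove that form. To see what it would require, call a method \emph{succinct} if
it represents the legal initial states of every $M$ and every LTL formula
$\varphi$ in size polynomial in $|M|+|\varphi|$. As usual, $\Sig{i}/\poly$ denotes
$\Sig{i}$ with a polynomially long advice string for each input length.

\begin{proposition}\label{exact}
For $i\geq0$, a succinct method with evaluation in $\Sig{i}$ exists if and only if
$\pspace\subseteq\Sig{i}/\poly$.
\end{proposition}

\begin{proof}
Given such a method and $L\in\pspace$, take as advice a short representation
$D_n$ of the legal initial states of $M_n$ and $Fg$, and test $s_w\in D_n$.
Conversely, the inclusion puts $MC_{s_0}$ in $\Sig{i}/\poly$. Represent the legal
initial states by $M$, $\varphi$ and the advice for the common length of the
instances $\langle[M,\varphi],s\rangle$.
\end{proof}

The stated form of Theorem~7 is thus equivalent to the claim that
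$\pspace\subseteq\Sig{i}/\poly$ implies $\Sig{i+1}=\Pii{i+1}$. For $i=1$, this
claim would prove $\Sigma_2\mathrm{EXP}\not\subseteq\mathrm{NP}/\poly$. Indeed,
suppose that $\Sigma_2\mathrm{EXP}$, and hence PSPACE, is contained in
$\mathrm{NP}/\poly$. Proposition~\ref{exact} and Theorem~\ref{general} give
$\pspace=\Sig3$, and the claim then gives $\pspace=\Sig2$. By padding,
$\mathrm{EXPSPACE}=\Sigma_2\mathrm{EXP}\subseteq\mathrm{NP}/\poly$, which is
false by the standard diagonalization against small circuits. This lower bound
for $\Sigma_2\mathrm{EXP}$ is equivalent to a mild derandomization of
Arthur--Merlin games \cite{AvM}, and is open as far as we know.

\section{Related Works}
\label{related}

The statements and the ideas used above come from the following lines of work.

\begin{enumerate}
\item \emph{Preprocessing in model checking.} The results are due to Ferrara,
Liberatore and Schaerf \cite{FLS07,FLS10}, in the framework of
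\cite{CDLS00,CDLS02}. Their arguments are the only published proofs of these
statements that we know. Making the fixed part depend only on the size of the
instance is also the idea behind representative equivalence \cite{Lib01}.

\item \emph{Simulation of Turing machines.} Lemma~\ref{simulation} is the
textbook local encoding of a computation. Simulations of this kind prove the
PSPACE-hardness of LTL \cite{SC85}, and of model checking concurrent programs
against a fixed formula \cite{KVW00}.

\item \emph{Collapses from small representations.} Guessing a small circuit and
checking it locally is the method of Karp and Lipton \cite{KL80}, who credit
Meyer with its exponential-time version. Liberatore \cite{Lib05} uses guessing
and checking for succinct solutions of PSPACE-complete problems. Conditional
size bounds for policies and value functions of Markov decision processes are
given in \cite{AAKMR02,Lib04}. One can also derive Theorem~\ref{main} from
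Lemma~\ref{simulation} by passing to $\mathrm{P}/\poly$ and quoting the
Karp--Lipton theorem for PSPACE. The proof of that theorem must then build its
own locally checkable description of polynomial-space computation. Condition
(\ref{certificate}) removes this second stage, since the set computed by the
model checker already is such a description.

\item \emph{Inductive invariants.} The complement of the set $D$ in
(\ref{certificate}) is an inductive invariant. Feldman, Immerman, Sagiv and
Shoham \cite{FISS20}, strengthening a result of Lahiri and Qadeer \cite{LQ09},
show that deciding the existence of a CNF invariant of polynomial length is
$\Sig2$-complete. Our count of quantifiers is the same as in their upper bound.
Eriksson, R\"oger and Helmert \cite{ERH17} use inductive sets, represented for
example by BDDs, to certify that a planning task has no solution.
\end{enumerate}

\end{document}
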